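# Ontology Learning from Interpretations with Existential Rules: The Exact Cost of Unsupervised Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of finite models of an ontology is admissible if it refutes every axiom that the ontology does not entail. Such a set determines the ontology up to equivalence, and Klarman and Britz asked for which languages a learner can recover the ontology from it without supervision. We answer this question for existential rules. Already over one fixed vocabulary of concept and role names, no algorithm does so, not even in the limit or with an oracle for the halting problem. More precisely, a learner with oracle $X$ exists if and only if $X$ computes the second Turing jump $\emptyset''$. The threshold is $\emptyset'$ if only finite models matter, and $\emptyset'''$ if the learner must halt on all inputs. In contrast, a learner that may invent predicates captures the consequences of the target in polynomial time.

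## 1 Introduction

Learning an ontology from data can fail for two reasons. The data may not determine the ontology, or they may determine it while no algorithm can find it. Klarman and Britz [1] introduced a model that separates the two. Their learner receives a finite set of finite models of the target, which is required to be *admissible*: it contains a counterexample to every axiom that the target does not entail. Such data settle every entailment, and only the algorithmic problem remains. For two fragments of the Description Logic (DL) $\mathcal{EL}$, they solve it with an equivalence oracle. For one of them they remove the oracle. Their general question is which languages and conditions on the data allow learning without supervision.

We study this question for *existential rules*, also known as tuple-generating dependencies, which generalize both $\mathcal{EL}$ and Datalog. The oracle-based algorithm of [1] works for this language too. We determine exactly how much computational power is needed to replace its oracle: a learner exists relative to $X$ if and only if $X$ computes $\emptyset''$. It follows that no algorithm succeeds even if it may revise its hypothesis finitely often. However, a polynomial-time algorithm succeeds if its hypothesis may contain new predicates. Predicate invention is thus indispensable for the learner, although the target itself needs no invented predicates.

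The lower bound faces two difficulties. First, the learner is promised that a target exists, so undecidability of its existence would not suffice. We need data whose entire rule theory is finitely axiomatizable, but only by axioms of uncomputable size. Second, learning in the limit becomes possible when only finite models matter. We therefore need finite data whose short rules support computations with unbounded memory.

Sections 2 and 3 fix the notation and the learning model. Section 4 constructs the hard learning sets, and Section 5 derives the results on learning. We discuss earlier work in Section 6 and conclude in Section 7. Full proofs are in the appendix.

## 2 Existential Rule Preliminaries

A *vocabulary* is a finite set of predicates. A *DL vocabulary* has only unary and binary ones, called concept and role names. Interpretations have non-empty, possibly infinite domains. A *rule* is a sentence

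$$\forall\bar x\,(\varphi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)),$$

where $\varphi$ and $\psi$ are finite, possibly empty conjunctions of atoms without constants or equality. Its *width* is the length of $\bar x$. A *match* is an assignment to $\bar x$ satisfying $\varphi$. An *ontology* is a finite set of rules, and its width is the largest width of its members.

For a set $\mathcal S$ of interpretations, $\mathrm{Th}(\mathcal S)$ is the set of rules true in all of them. A *basis* of $\mathcal S$ is an ontology $\mathcal H\subseteq\mathrm{Th}(\mathcal S)$ that entails all of $\mathrm{Th}(\mathcal S)$. Bases are thus finite by definition.

Our constructions pass through partial algebras. A *signature* $\Omega$ is a finite set of operation symbols of positive arity, interpreted as partial operations on a non-empty set. An equation $s=t$ holds if both sides are defined and equal, and $t{\downarrow}$ abbreviates $t=t$. A *clause* is a universally quantified implication from finitely many equations to an equation. A *homomorphism* preserves all true equations $f(\bar a)=b$.

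Every signature contains symbols $\cdot$, $\mathrm{eq}$ and $\mathrm{fail}$. An *algebra* is a structure satisfying the following clauses $\Gamma_\circ$, where $f$ ranges over $\Omega$:

$$x\cdot y=x,\qquad \mathrm{eq}(x,x)=x,\qquad \mathrm{eq}(x,y){\downarrow}\to x=y,$$
$$\mathrm{fail}(z){\downarrow}\to x=y,\qquad \mathrm{fail}(z){\downarrow}\to f(\bar x){\downarrow}.$$

An algebra is *proper* if $\mathrm{fail}$ is nowhere defined. Otherwise it has one element and satisfies every clause. A *relation* $R$ is represented by an operation that returns its first argument where $R$ holds and is undefined elsewhere. The clause $R(\bar x){\downarrow}\to R(\bar x)=x_1$ is then tacitly assumed, and we write $R(\bar x)$ for $R(\bar x){\downarrow}$.

For a set $\mathcal K$ of algebras, $\mathrm{Horn}(\mathcal K)$ is the set of clauses true in all of them. A set $\Gamma\subseteq\mathrm{Horn}(\mathcal K)$ *axiomatizes* $\mathcal K$ if every algebra satisfying $\Gamma$ satisfies $\mathrm{Horn}(\mathcal K)$.

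Finally, $W_e$ is the set of numbers accepted by program $e$. On other inputs the program may reject or run forever. We write $\emptyset',\emptyset'',\emptyset'''$ for the halting problem and its successive Turing jumps. The set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete, and $\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete [2].

## 3 Learning Model

We use the model of [1], with rules in place of concept inclusions. The teacher chooses a target ontology $\mathcal T$ over a vocabulary $\Sigma$ known to both parties. The learner sees a *learning set*, that is, a non-empty finite set of finite $\Sigma$-interpretations.

**Definition 1 (Admissibility).** *A pair $(\mathcal T,\mathcal S)$ is* admissible *if every member of the learning set $\mathcal S$ is a model of $\mathcal T$, and every $\Sigma$-rule not entailed by $\mathcal T$ fails in some member of $\mathcal S$.*

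Equivalently, $\mathcal T$ is a basis of $\mathcal S$. Hence $\mathcal S$ determines $\mathcal T$ up to logical equivalence, and the learner can decide $\mathcal T\models\rho$ by evaluating $\rho$ in $\mathcal S$. Entailment queries to the teacher would add nothing.

**Definition 2 (Learner).** *A* learner *for $\Sigma$ is a partial function $G$ from learning sets to $\Sigma$-ontologies such that $G(\mathcal S)\equiv\mathcal T$ for every admissible $(\mathcal T,\mathcal S)$. It is* total *if it is defined on all learning sets. For a* finite-model learner*, $G(\mathcal S)$ need only have the same finite models as $\mathcal T$.*

We leave computability out of the definition in order to measure it. A learner is not required to identify targets that have no admissible learning set, so our lower bounds do not come from a lack of data.

## 4 Finite Learning Sets

The rules true in a finite interpretation are hard to control because of their existential heads. For example, a long path between two individuals implies the existence of a short one, and a rule can assert this. We neutralize such unintended witnesses by adding a null element.

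**Definition 3 (Lift).** *The* lift *$N^*$ of a proper algebra $N$ has domain $N\cup\{*\}$ and one predicate $F_f$ for each $f\in\Omega$, where*

$$F_f(a_1,\dots,a_n,b)\quad\textit{iff}\quad\textit{some }a_i\textit{ is }*\textit{, or }f(a_1,\dots,a_n)=b\textit{ in }N.$$

*We put $\mathcal K^*=\{N^*\mid N\in\mathcal K\}$.*

In a lift, an existential witness can be taken to be $*$ unless the head forces it to be the value of a term. This ties the rules of $\mathcal K^*$ to the clauses of $\mathcal K$.

**Theorem 1 (From clauses to rules).** *Let $\mathcal K$ be a non-empty finite set of finite proper algebras.*

1. *If a proper algebra $N$ satisfies $\mathrm{Horn}(\mathcal K)$, then $N^*$ satisfies $\mathrm{Th}(\mathcal K^*)$.*
2. *If finitely many clauses axiomatize $\mathcal K$, then $\mathcal K^*$ has a basis.*

The second part is the harder one, since it must account for rules with arbitrary heads. Its proof eliminates the existential variables one at a time.

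Next we move to a DL vocabulary. Let $\ell$ be the largest arity of the predicates $F_f$. The vocabulary $\Sigma_\Omega$ has concept names $A_f$ for $f\in\Omega$ and role names $r_{ij}$ for $1\le i,j\le\ell$. Given an interpretation $\mathcal J$ of the $F_f$, the individuals of $\mathcal J^\circ$ are the $\ell$-tuples over $\mathcal J$. A tuple is in $A_f$ if its initial segment of the appropriate length is in $F_f$, and $r_{ij}(a,b)$ holds if $a_i=b_j$. We put $\mathcal I(\mathcal K)=(\prod\mathcal K^*)^\circ$, where $\prod$ is the direct product.

**Lemma 1 (DL vocabulary lemma).** *Let $\mathcal K$ be as in Theorem 1.*

1. *If $\mathcal K^*$ has a basis, then so does $\{\mathcal I(\mathcal K)\}$.*
2. *Suppose that $N^*$ satisfies all rules of width at most $\ell k$ in $\mathrm{Th}(\mathcal K^*)$, but not all of $\mathrm{Th}(\mathcal K^*)$. Then $(N^*)^\circ$ satisfies all rules of width at most $k$ true in $\mathcal I(\mathcal K)$, but not all rules true in $\mathcal I(\mathcal K)$.*

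It remains to choose $\mathcal K$. We use a nondeterministic machine with an input head on positions $0,\dots,n$ and with $m$ counters. An instruction changes the state and does one of the following: advance the head, test that the head is at $n$, increment a counter, decrement a counter, or test that a counter is zero. An impossible move or a failed test blocks the instruction.

Fix such a machine, with initial state $q_0$ and accepting state $q_{\rm acc}\ne q_0$, that copies $n$ into a counter and then runs a universal register machine [3]. It starts with the head at $0$, the value $e$ in counter 1, and zero in the other counters. It can reach $q_{\rm acc}$ iff $n\in W_e$. If program $e$ halts on $n$, it reaches only finitely many configurations.

The signature $\Omega$ is now fixed. Besides $\cdot$, $\mathrm{eq}$ and $\mathrm{fail}$, it has:

- unary operations $\pi,g,\sigma,\tau$ and a binary operation $\triangleright$;
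- binary relations $E$ and $\mathrm{Com}$;
- an $(m+2)$-ary relation $Q_q$ for each state $q$.

The operations $\sigma$ and $\tau$ will be constant, and we omit their arguments. The set $\Gamma_e$ consists of (G1)–(G9) below.

- **(G1)** $\sigma(x)=\sigma(y)$; $\ \tau(x)=\tau(y)$; $\ \pi(\pi(x))=\pi(x)$; $\ \pi(\sigma)=\sigma$; $\ \pi(\tau)=\tau$; $\ E(v,w)\to\pi(v)=v\wedge\pi(w)=w$.
- **(G2)** $(x\triangleright w){\downarrow}\leftrightarrow E(\pi(x),w)$; $\ (x\triangleright w){\downarrow}\to\pi(x\triangleright w)=w$.
- **(G3)** $\mathrm{Com}$ is reflexive and symmetric; $\ \mathrm{Com}(x,y)\wedge(x\triangleright w){\downarrow}\to\mathrm{Com}(x\triangleright w,y)$; $\ \mathrm{Com}(x,y)\wedge\pi(x)=\pi(y)\to x=y$.
- **(G4)** $g(x){\downarrow}\leftrightarrow\pi(x)=\tau$; $\ g(x){\downarrow}\to\pi(g(x))=\sigma$.

The fixed points of $\pi$ are called *positions*, and $x$ *lies over* $\pi(x)$. The operation $\triangleright$ transports an element along an $E$-edge between positions. If there is a path from $\sigma$ to $\tau$, then transport followed by $g$ maps the elements over $\sigma$ to elements over $\sigma$. This map will supply the counter values. Accordingly, let

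$$\mathrm{Succ}(u,u')\ :=\ \exists v\,(\pi(u)=\sigma\wedge\mathrm{Com}(u,v)\wedge g(v)=u').$$

This formula and its iterates $\mathrm{Succ}^i$ will occur only in premises, where the quantifiers become universal.

Write an instruction as $(q,j,R,q')$, where $j=0$ denotes the input head and $j\ge1$ a counter. For the five kinds of instruction, $R(u,u')$ is, respectively, $E(u,u')$, $u=u'=\tau$, $\mathrm{Succ}(u,u')$, $\mathrm{Succ}(u',u)$ and $u=u'=\sigma$. Let $\bar u=u_0,\dots,u_m$.

- **(G5)** $Q_q(z,\bar u)\to\pi(z)=z\wedge\pi(u_0)=u_0\wedge\bigwedge_{j\ge1}\pi(u_j)=\sigma$.
- **(G6)** $\mathrm{Succ}^e(\sigma,u)\to Q_{q_0}(\sigma,\sigma,u,\sigma,\dots,\sigma)$.
- **(G7)** $Q_q(z,\bar u)\wedge E(z,z')\to Q_q(z',\bar u)$.
- **(G8)** $Q_q(\tau,\bar u)\wedge R(u_j,u')\to Q_{q'}(\sigma,\bar u[u_j:=u'])$, for each instruction $(q,j,R,q')$.
- **(G9)** $Q_{q_{\rm acc}}(z,\bar u)\to\mathrm{fail}(z){\downarrow}$.

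The argument $z$ is a *clock*, which must travel from $\sigma$ to $\tau$ between any two machine steps. Call a model of $\Gamma_e$ *open* if it is a proper algebra with no directed $E$-path from $\sigma$ to $\tau$, not even of length zero. In an open model the machine cannot take two consecutive steps. This allows us to replace open models by small ones.

**Lemma 2 (Small model lemma).** *There is a computable function $b$ such that every clause that fails in an open model of $\Gamma_e$ fails in one with at most $b(e)$ elements.*

Let $\mathcal K_e$ consist of the open models of $\Gamma_e$ with at most $\max(2,b(e))$ elements, up to isomorphism. This set is computable from $e$. It is non-empty: take two positions $\sigma,\tau$, no edges, equality for $\mathrm{Com}$, and $g(\tau)=\sigma$, with $Q_{q_0}(\sigma,\dots,\sigma)$ as the only $Q$-fact. Put $\mathcal I_e=\mathcal I(\mathcal K_e)$. The DL vocabulary $\Sigma_\Omega$ of $\mathcal I_e$ does not depend on $e$.

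**Theorem 2 (Hard learning sets).**

1. *If $W_e$ is cofinite, then $\{\mathcal I_e\}$ has a basis.*
2. *If $n\notin W_e$ and $n\ge\ell k+2$, then some interpretation satisfies all rules of width at most $k$ true in $\mathcal I_e$, but not all rules true in $\mathcal I_e$. It can be chosen finite if program $e$ halts on $n$.*

*In particular, if $\{\mathcal I_e\}$ has a basis of width $k$, then $W_e$ contains every $n\ge\ell k+2$.*

*Proof sketch.* By Lemma 2, to axiomatize $\mathcal K_e$ it suffices to extend $\Gamma_e$ so that paths from $\sigma$ to $\tau$ are excluded. For $n\in W_e$, the machine already excludes paths of length $n$. For $n\notin W_e$, there is a model with such a path in which any $n-2$ elements lie in an open submodel. Theorem 1 and Lemma 1 transfer both facts to rules. ❑

## 5 Learning Algorithms

The upper bounds use the enumeration algorithm of [1]. We restate its equivalence query as a question about the learning set.

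**Algorithm 1** Learning by enumeration.

**Input:** a learning set $\mathcal S$
**Output:** a hypothesis ontology

1. For $k=1,2,\dots$, perform steps 2 and 3.
2. Let $\mathcal H_k$ be the set of rules with at most $k$ symbols that are true in $\mathcal S$, up to renaming of variables.
3. If $\mathcal H_k$ entails every rule true in $\mathcal S$, return $\mathcal H_k$.

The test in step 3 is $\Pi^0_2$. Our main theorem shows that no other strategy can manage with a weaker oracle.

**Theorem 3 (The cost of identification).** *For the fixed DL vocabulary $\Sigma_\Omega$ and every oracle $X$:*

1. *there is an $X$-computable finite-model learner iff $X$ computes $\emptyset'$;*
2. *there is an $X$-computable learner iff $X$ computes $\emptyset''$;*
3. *there is an $X$-computable total learner iff $X$ computes $\emptyset'''$.*

*The "if" directions hold for every vocabulary. The "only if" direction of (2) holds even for functions that merely return, on admissible inputs, an upper bound on the width of some basis.*

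*Proof sketch.* By Theorem 2, a learner yields a bound on the complement of every cofinite $W_e$. Applied to sets that omit at most one number, such bounds decide first the halting problem and then finiteness of $W_i$. ❑

Without step 3, the hypotheses $\mathcal H_k$ are eventually all equivalent to the target, as noted in [1]. They keep growing, however. Identification in the limit in the sense of Gold [4] requires the learner to settle on one hypothesis, and this is impossible.

**Corollary 1 (No identification in the limit).** *No algorithm has the following property: for every admissible $(\mathcal T,\mathcal S)$ over $\Sigma_\Omega$, when run on $\mathcal S$, possibly forever, it outputs only finitely many distinct $\Sigma_\Omega$-ontologies, at least one of which is equivalent to $\mathcal T$.*

The construction also classifies the promise made to the learner.

**Corollary 2 (Recognizing admissible data).** *It is $\Sigma^0_3$-complete to decide whether a learning set is admissible for some ontology. Hardness holds for single interpretations over $\Sigma_\Omega$.*

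These obstacles depend on the hypothesis using the teacher's vocabulary. The next result is an application of Boolean powers [5].

**Theorem 4 (Identification with invented predicates).** *For every fixed $\Sigma$, one can compute from $\mathcal S$ in polynomial time an ontology $\mathcal H$ over a larger vocabulary that entails exactly the $\Sigma$-rules in $\mathrm{Th}(\mathcal S)$. If $(\mathcal T,\mathcal S)$ is admissible, then $\mathcal H$ and $\mathcal T$ therefore entail the same $\Sigma$-rules.*

## 6 Related Work

The learning model and Algorithm 1 are due to Klarman and Britz [1], who build on Shapiro's inference of theories from facts [6]. In database terms, an admissible singleton is a finite Armstrong database [7]. The difference between converging semantically and settling on one hypothesis is classical in inductive inference [8]. Corollary 1 exhibits it in a setting where all the data are available at the start. Konev et al. [9] study learning DL ontologies with queries. Funk, Hosemann and Lutz [10] study when finitely many positive and negative examples determine an $\mathcal{EL}$ or $\mathcal{ELI}$ ontology. Our question begins once the examples do determine it.

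The closest technical work concerns bases of finite interpretations. Baader and Distel [11] show that they always exist in $\mathcal{EL}$. Hosemann et al. [12] compute them for $\mathcal{ELI}$, guarded rules and inclusion dependencies, so these languages have computable total learners in our sense. They show that bases need not exist for full, frontier-guarded and frontier-one rules, and leave unrestricted rules open. Theorem 2 also gives a negative answer in that case. Its main content is the cost of finding a basis that is known to exist.

In universal algebra, McKenzie [13] proved it undecidable whether a finite algebra has a finite equational basis. Jackson [14] gives a recent account, including the general $\Sigma^0_3$ upper bound. Undecidability of existence does not by itself exclude a learner in the sense of Definition 2, which may diverge when there is no basis.

Several ingredients of our proofs are classical. Adjoining $*$ is the flat-domain construction of denotational semantics. The decomposition into fibres in the proof of Theorem 1 follows the idea of Płonka sums [15]. Lemma 2 uses the standard separation criterion for quasivarieties [16]. Finite axiomatization with additional predicates goes back to Kleene [17], and Stahl [18] discusses its relevance to predicate invention.

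## 7 Conclusions and Outlook

For existential rules, data that settle every entailment do not suffice for unsupervised learning. Recovering the ontology in its own vocabulary requires exactly $\emptyset''$, while capturing its consequences with invented predicates takes polynomial time.

Admissibility depends on the language, so these bounds do not pass to fragments automatically. Our proof leaves two natural cases untouched. One is Datalog over DL vocabularies, since Lemma 1 needs existential quantifiers to represent tuples. The other consists of rules whose body and head share a bounded number of variables, since our hard rules share arbitrarily many.

## Appendix

### Proof of Theorem 1(1).

For a conjunction $\varphi$ of atoms and a set $X$ of variables, let $\varphi_X$ consist of the equations $f(\bar u)=v$ for the atoms $F_f(\bar u,v)$ of $\varphi$ with $\bar u\subseteq X$. Call $X$ *$\varphi$-closed* if all these $v$ belong to $X$. In that case, every solution of $\varphi_X$ in an algebra $M$, extended by $*$ outside $X$, satisfies $\varphi$ in $M^*$.

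Let $\varphi(\bar x)\to\exists\bar y\,\psi$ be in $\mathrm{Th}(\mathcal K^*)$, and let $\alpha$ be a match in $N^*$. The set $X=\{x\mid\alpha(x)\ne*\}$ is $\varphi$-closed, and $\alpha$ solves $\varphi_X$ in $N$. Let $Y$ be the least $\psi$-closed superset of $X$. Assign to each $v\in Y$ a term $t_v$ over $X$: put $t_x=x$ for $x\in X$, and $t_v=f(t_{\bar u})$ if $F_f(\bar u,v)$ is the atom that first adds $v$ to $Y$.

Take any solution of $\varphi_X$ in some $M\in\mathcal K$ and extend it by $*$. The head has witnesses in $M^*$. By induction, each $v\in Y$ then has the value of $t_v$, which is not $*$.

Suppose that $Y$ contains a variable of $\bar x\setminus X$. Then $\varphi_X$ has no solution in $\mathcal K$, so $\varphi_X\to\mathrm{fail}(z){\downarrow}$ is in $\mathrm{Horn}(\mathcal K)$. This contradicts the solution $\alpha$ in the proper algebra $N$. Hence $Y\cap\bar x=X$.

For each atom $F_f(\bar u,v)$ of $\psi$ with $\bar u\subseteq Y$, the clause $\varphi_X\to f(t_{\bar u})=t_v$ is in $\mathrm{Horn}(\mathcal K)$, and so holds in $N$. We obtain witnesses in $N^*$ by giving $y$ the value $t_y(\alpha)$ if $y\in Y$, and $*$ otherwise. ❑

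### Proof of Theorem 1(2).

Let the finite set $\Gamma\supseteq\Gamma_\circ$ axiomatize $\mathcal K$.

*Notation.* In a lift, extend each $f\in\Omega$ by letting $f(\bar a)=*$ whenever some $a_i=*$. Put $a\le b$ iff $a=*$ or $a=b$. Let $a\sqcup b$ be the least upper bound, where it exists. All these operations are *monotone*: decreasing the arguments preserves definedness and does not increase the value.

The order is defined by the atom $F_\cdot(x,x,y)$, which we write as $x\le y$. Let $F_\sqcup(x,y,z)$ abbreviate $x\le z\wedge y\le z$. For terms over $\Omega\cup\{\sqcup\}$, define formulas

$$[x\le v]:=x\le v,\qquad [f(\bar t)\le v]:=\exists\bar y\,\Big(\bigwedge_i[t_i\le y_i]\wedge F_f(\bar y,v)\Big),\qquad [t{\downarrow}]:=\exists v\,[t\le v].$$

In lifts they have the indicated meaning, by monotonicity. When $t$ is an $\Omega$-term, we call $[t\le v]$ and $[t{\downarrow}]$ *bounds*.

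A *law* is a statement $t_1{\downarrow}\wedge\dots\wedge t_k{\downarrow}\to s\le t$, whose conclusion includes definedness of both sides. Conclusions $s=t$ and $t{\downarrow}$ are abbreviations. In lifts, a law is equivalent to its two *associated rules*

$$\bigwedge_i[t_i{\downarrow}]\to[t{\downarrow}],\qquad \bigwedge_i[t_i{\downarrow}]\wedge[t\le v]\to[s\le v],$$

where $v$ is fresh and existential quantifiers in bodies become universal.

Write $\Pi\bar x$ for $x_1\cdot\ldots\cdot x_n$, and $\bar x\cdot z$ for $(x_1\cdot z,\dots,x_n\cdot z)$. For a clause $\gamma$ with variables $\bar x$, obtain the law $\gamma^*$ by replacing each premise $s=t$ with $\mathrm{eq}(s,t){\downarrow}$ and each variable $x$ with $x\cdot\Pi\bar x$. If some variable has value $*$, all terms in the premises and conclusion of $\gamma^*$ have value $*$. Otherwise $\gamma^*$ says the same as $\gamma$. So for proper $N$,

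$$N\models\gamma\quad\text{iff}\quad N^*\models\gamma^*.\tag{1}$$

*The basis.* Let $\mathcal H$ contain the following rules, for $f\in\Omega\cup\{\sqcup\}$.

- **(R1)** $\le$ is reflexive and transitive; $\ \exists o\,[\mathrm{fail}(o){\downarrow}]$.
- **(R2)** $F_f(\bar x,y)\wedge\bigwedge_i x_i'\le x_i\wedge y\le y'\to F_f(\bar x',y')$.
- **(R3)** $F_f(\bar x,y)\wedge F_f(\bar x,y')\to\exists z\,(F_f(\bar x,z)\wedge z\le y\wedge z\le y')$.

Add the rules associated with $\gamma^*$ for $\gamma\in\Gamma$, and with the following laws for $f\in\Omega$. In (L7), $f[x]$ displays any one argument place, the others being filled with further variables.

- **(L1)** $x\cdot x=x$; $\ (x\cdot y)\cdot z=x\cdot(y\cdot z)=x\cdot(z\cdot y)$; $\ x\cdot y\le x$; $\ \mathrm{eq}(x,x)=x$.
- **(L2)** $\mathrm{eq}(x,y){\downarrow}\to x\cdot y=y\cdot x$.
- **(L3)** $f(\bar x){\downarrow}$ implies $f(\bar x)\cdot\Pi\bar x=f(\bar x)$, $\ \Pi\bar x\cdot f(\bar x)=\Pi\bar x$, and $f(\bar x\cdot z)=f(\bar x)\cdot z$.
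- **(L4)** $f(\bar x\cdot\Pi\bar x){\downarrow}\to f(\bar x){\downarrow}$.
- **(L5)** $\mathrm{fail}(x){\downarrow}\to x\le y$.
- **(L6)** $\mathrm{eq}(x,y){\downarrow}\to(x\sqcup y){\downarrow}$.
- **(L7)** $(x\sqcup y){\downarrow}\wedge f[x]{\downarrow}\wedge f[y]{\downarrow}\to f[x\sqcup y]=f[x]\sqcup f[y]$.

All of these hold in $\mathcal K^*$. For (L7), note that $x\sqcup y$ exists only if $x$ and $y$ are comparable. Fix a model $\mathcal B$ of $\mathcal H$. We must show that $\mathcal B\models\mathrm{Th}(\mathcal K^*)$.

*Filters.* A *filter* is a non-empty, upward closed, downward directed subset of the preorder $(\mathcal B,\le)$. Let ${\uparrow}a$ be the filter generated by $a$. Order filters by $U\le V$ iff $U\supseteq V$. For $f\in\Omega\cup\{\sqcup\}$, put

$$f(\bar U)=\{b\mid F_f(\bar a,b)\text{ for some }\bar a\text{ with }a_i\in U_i\},$$

regarded as undefined if empty. By (R2) and (R3), this is a monotone partial operation on filters. Also $U\sqcup V=U\cap V$ whenever this set is non-empty.

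In $\mathcal B$, the formula $[t\le v]$ is preserved when the arguments of $t$ decrease. Induction on $t$, using directedness for repeated variables, therefore gives

$$t(\bar U)=\{b\mid\mathcal B\models[t(\bar a)\le b]\text{ for some }\bar a\text{ with }a_i\in U_i\}.\tag{2}$$

In particular, $[t(\bar a)\le b]$ holds iff $t({\uparrow}\bar a)\le{\uparrow}b$.

All the listed laws, including the $\gamma^*$, hold for filters. Indeed, suppose that the premises of a law with conclusion $s\le t$ hold at $\bar U$. By (2) and directedness, they hold at one tuple $\bar a$ from $\bar U$, so $t(\bar U)$ is defined by the first associated rule. Given $b\in t(\bar U)$, decrease $\bar a$ within $\bar U$ until also $[t(\bar a)\le b]$. The second rule gives $b\in s(\bar U)$.

Write $U\preceq V$ if $U\cdot V=U$, and $U\approx V$ if this holds in both directions. By (L1), $\preceq$ is a preorder in which $U\cdot V$ is a greatest lower bound of $U$ and $V$. Moreover, $U\approx V$ implies $W\cdot U=W\cdot V$. We also have

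$$U\le V\quad\text{implies}\quad U\cdot V=V\cdot U=U.\tag{3}$$

To see this, note that $U=U\cdot U\le U\cdot V\le U$, and that $\mathrm{eq}(U,V)$ is defined by monotonicity, so (L2) applies.

**Claim 1.** *If an implication from a conjunction of atoms and bounds to a bound holds in $\mathcal K^*$, then it holds in $\mathcal B$.*

By making its existential variables universal, we may assume that the premise $\varphi$ is a conjunction of atoms. The conclusion is $[t{\downarrow}]$ or $[t\le v]$, and we use induction on $t$. Fix an assignment $\alpha$ satisfying $\varphi$ in $\mathcal B$, and put $U_x={\uparrow}\alpha(x)$. Let $P$ be the product, under $\cdot$, of the $U_x$ for the variables $x$ of $t$.

Consider the fibre $N_P=\{U\mid U\approx P\}$. By (L3), it is closed under the operations of $\Omega$ where they are defined. On $N_P$ we have $U\cdot V=U$ and $\mathrm{eq}(U,U)=U$, so each law $\gamma^*$ yields $N_P\models\gamma$. Hence $N_P$ is an algebra satisfying $\mathrm{Horn}(\mathcal K)$.

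Let $X=\{x\mid P\preceq U_x\}$. It contains the variables of $t$. Take an atom $F_f(\bar u,w)$ of $\varphi$ with $\bar u\subseteq X$, and let $V=f(U_{\bar u})$. Then $V\le U_w$. By (L3) and (3), $P\preceq V\preceq U_w$, and

$$f(U_{\bar u}\cdot P)=V\cdot P=U_w\cdot V\cdot P=U_w\cdot P.$$

Thus $X$ is $\varphi$-closed, and $x\mapsto U_x\cdot P$ solves $\varphi_X$ in $N_P$.

Extending solutions in $\mathcal K$ by $*$ shows that $\varphi_X\to t{\downarrow}$ is in $\mathrm{Horn}(\mathcal K)$. So $t(\bar U\cdot P)$ is defined. We show that $t(\bar U)$ is defined too. This is clear for a variable, so let $t=f(t_1,\dots,t_n)$. Each $V_i=t_i(\bar U)$ is defined by the induction hypothesis. Repeated use of (L3) gives $\Pi\bar V\approx P$ and

$$t_i(\bar U\cdot P)=V_i\cdot P=V_i\cdot\Pi\bar V.$$

Now (L4) shows that $t(\bar U)$ is defined. By (L3), $t(\bar U)\approx P$, and hence $t(\bar U)=t(\bar U)\cdot P=t(\bar U\cdot P)$.

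It remains to treat a conclusion $[t\le v]$. If $v\in X$, then $\varphi_X\to t=v$ is in $\mathrm{Horn}(\mathcal K)$, so $t(\bar U)=U_v\cdot P\le U_v$. If $v\notin X$, then $\varphi_X$ has no solution in $\mathcal K$, because its extension by $*$ would violate the implication. So $\varphi_X\to\mathrm{fail}(t){\downarrow}$ is in $\mathrm{Horn}(\mathcal K)$, and (L5) gives $t(\bar U)\le U_v$. This proves Claim 1.

**Claim 2.** *Let $\psi$ be a conjunction of bounds that includes some $[t\le y]$ with $y$ not in $t$. Then there is a conjunction $\psi'$ of bounds in the remaining variables such that $\mathcal K^*\models\psi\to\psi'$ and $\mathcal B\models\psi'\to\exists y\,\psi$. It retains all conjuncts of $\psi$ that do not mention $y$.*

If $y$ occurs in $t$, then $[t\le y]$ is equivalent to $[\mathrm{eq}(t,y){\downarrow}]$ in lifts, since $y=*$ forces $t=*$. By Claim 1 the two are equivalent in $\mathcal B$. Replace all such conjuncts in this way, and add the valid conjunct $[\mathrm{eq}(y,y){\downarrow}]$. The conjuncts mentioning $y$ are now of two kinds:

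- $[t_1\le y],\dots,[t_k\le y]$, where $k\ge1$ and $y$ occurs in no $t_i$;
- *upper constraints* $[t{\downarrow}]$ or $[t\le v]$, where $y$ occurs in $t$ and $v$ is not $y$.

Let $\psi'$ consist of the conjuncts without $y$, together with all bounds obtained from an upper constraint by replacing each occurrence of $y$, independently, by some $t_i$. In lifts, $\psi$ implies $\psi'$ by monotonicity.

Suppose that $\mathcal B\models\psi'(\bar a)$. The filters $V_i=t_i({\uparrow}\bar a)$ are defined, since $\psi'$ contains $[\mathrm{eq}(t_i,t_i){\downarrow}]$. Call a set $D$ of filters *good* if every upper constraint holds at ${\uparrow}\bar a$ whenever the occurrences of $y$ are filled independently from $D$. The set $\{V_1,\dots,V_k\}$ is good.

Let $D$ be good and $U,V\in D$. Then $\mathrm{eq}(U,V)$ is defined, so $U\sqcup V$ is defined by (L6). For a term $t[\,]$ with one distinguished occurrence, (L7) and induction give

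$$t[U\sqcup V]=t[U]\sqcup t[V]=t[U]\cap t[V]$$

whenever $t[U]$ and $t[V]$ are defined. By induction on the number of occurrences filled with $U\sqcup V$, the set $D\cup\{U\sqcup V\}$ is good.

Consequently $W=V_1\cap\dots\cap V_k$ is a filter and $\{W\}$ is good. By (2) and directedness, one element $b\in W$ satisfies all upper constraints. It also satisfies every $[t_i\le y]$, because $b\in V_i$. This proves Claim 2.

Finally, let $\varphi\to\exists\bar y\,\psi$ be in $\mathrm{Th}(\mathcal K^*)$. By (R1) and (R2), each head atom $F_f(\bar u,v)$ may be replaced by $[f(\bar u)\le v]$. Add a fresh universal variable $o$, the premise $[\mathrm{fail}(o){\downarrow}]$, and a head conjunct $[o\le y]$ for each $y\in\bar y$. The resulting rule still holds in $\mathcal K^*$, where $o$ must be $*$. By (R1), it suffices to prove it in $\mathcal B$.

Eliminate the variables $\bar y$ one at a time using Claim 2. We obtain a conjunction of bounds that follows from the premises in $\mathcal K^*$ and implies the head in $\mathcal B$. By Claim 1, it follows from the premises in $\mathcal B$ as well. ❑

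### Proof of Lemma 1.

Let $\mathcal J=\prod\mathcal K^*$. Rules are preserved by products. Conversely, a match in one factor extends to a match in $\mathcal J$ by using $*$ in the other factors, and witnesses project back. Hence $\mathrm{Th}(\{\mathcal J\})=\mathrm{Th}(\mathcal K^*)$.

Let $\mathcal A$ be $\mathcal J$ or a lift. In $\mathcal A$, equality is defined by $x\le y\wedge y\le x$, where $x\le y$ again stands for $F_\cdot(x,x,y)$. A $\Sigma_\Omega$-rule $\rho$ translates into a rule $\rho^\flat$ over the $F_f$: replace each variable by $\ell$ variables, and each atom by its definition. This multiplies the width by $\ell$, and $\mathcal A^\circ\models\rho$ iff $\mathcal A\models\rho^\flat$.

In the other direction, obtain $\rho^\sharp$ from a rule $\rho$ over the $F_f$ by replacing $F_f(\bar x)$ with

$$\Phi_f(\bar x):=\exists u\,\Big(A_f(u)\wedge\bigwedge_i r_{i1}(u,x_i)\Big).$$

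In $\mathcal A^\circ$, this formula says that $F_f$ holds of the first coordinates. So $\mathcal A\models\rho$ iff $\mathcal A^\circ\models\rho^\sharp$. The two translations prove part 2.

For part 1, let $\mathcal H$ be a basis of $\mathcal K^*$, and put $C(u,\bar x)=\bigwedge_{i\le\ell}r_{i1}(u,x_i)$. Take $\mathcal H^\sharp$ together with the rules expressing the following statements, all true in $\mathcal J^\circ$:

- $\forall u\,\exists\bar x\,C(u,\bar x)$ and $\forall\bar x\,\exists u\,C(u,\bar x)$;
- if $C(u,\bar x)$, then $A_f(u)$ iff $\Phi_f$ holds of the appropriate initial segment of $\bar x$;
- if $C(u,\bar x)$ and $C(v,\bar y)$, then $r_{ij}(u,v)$ iff $\Phi_\cdot(x_i,x_i,y_j)\wedge\Phi_\cdot(y_j,y_j,x_i)$.

In any model of these rules, the $\Phi_f$ define a model of $\mathcal H$, and hence of $\rho^\flat$ for every $\rho$ true in $\mathcal J^\circ$. Given a match of $\rho$, choose coordinates for its values using $C$. They form a match of $\rho^\flat$. Assemble the resulting witnesses using $C$. By the last two items, they satisfy the head of $\rho$. ❑

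### Proof of Lemma 2.

Suppose that a clause fails in an open model $N$ under some assignment. Then either the two sides of its conclusion have distinct values $\bar a=(a_1,a_2)$, or the conclusion has a subterm $f(\bar t)$ whose arguments have values $\bar a$ with $f(\bar a)$ undefined. Homomorphisms preserve the premises. It therefore suffices to find a homomorphism $h$ into a small open model $M$ that preserves this inequality or undefinedness.

Let $Z$ consist of $\sigma$, $\tau$, the entries of $\bar a$ and the positions they lie over. Call the positions in $Z$ *marked*.

*Bad configurations.* A *configuration* is a tuple $(q;z,\bar u)$ satisfying the conclusion of (G5). The *targets* are the configurations with state $q_{\rm acc}$, together with $(q;\bar a)$ if $f=Q_q$ and this tuple is a configuration. A configuration is *bad* if a target can be derived from it in zero or more steps of (G7) and (G8). No bad configuration holds in $N$.

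A *box* is a set of configurations of the form $\{q\}\times X\times X_0\times\dots\times X_m$. The configurations that reach a target using only (G7) form at most two boxes. A derivation uses (G8) at most once, because (G8) resets the clock to $\sigma$ and $N$ is open.

Consider the configurations that enter one of these two boxes by clock moves followed by a given instruction $(q,j,R,q')$. If there are any, they form a box. Its clock side consists of the positions from which $\tau$ is reachable, its side $j$ is $R^{-1}(X_j)$, and its other sides are unchanged. So the bad configurations are a union of boxes whose number is bounded in terms of the machine.

Let $Y_i=\{u\mid\mathrm{Succ}^i(\sigma,u)\}$ for $i\le e$. List the sides of these boxes, the sets $Y_i$, and the singletons $\{a\}$ for $a\in Z$. For $c\in N$, let $\lambda(c)$ record which of the listed sets contain $c$.

*Transport.* If a position $w$ is reachable from $\pi(c)$, let $c@w$ be the result of transporting $c$ along a path to $w$. By (G3), $\mathrm{Com}$ is preserved by transporting either argument, and is equality over a single position. Hence $c@w$ does not depend on the path. Also, $\mathrm{Com}(c,d)$ implies $c@w=d@w$ when both exist.

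Let $D(w)$ be the set of marked positions reachable from $w$. Define functions $\kappa_0(c)$ and $\kappa(c)$ on $D(\pi(c))$ by $\kappa_0(c)(k)=\lambda(c@k)$ and

$$\kappa(c)(k)=\begin{cases}\lambda(c@k)&\text{if }k\ne\tau,\\ \big(\lambda(c@\tau),\,\kappa_0(g(c@\tau))\big)&\text{if }k=\tau.\end{cases}$$

For a position $w$, put $\omega(w)=(\lambda(w),\kappa(w))$. This determines $D(w)$, and it determines $w$ if $w$ is marked.

*The small model.* The elements of $M$ are the pairs

$$\langle w,c\rangle:=\big(\omega(w),\ \kappa(c)|_{D(w)}\big),$$

where $w$ is a position, $c\in N$, and $D(w)\subseteq D(\pi(c))$. Their number is bounded by a computable function of $e$. Put $h(c)=\langle\pi(c),c\rangle$. By path independence,

$$\langle w,c\rangle=h(c@w)\quad\text{whenever }w\text{ is reachable from }\pi(c).\tag{4}$$

This always applies when $w$ is marked, since then $w\in D(w)\subseteq D(\pi(c))$.

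In $M$, let $\mathrm{fail}$ be nowhere defined, let $\cdot$ and $\mathrm{eq}$ be as required by $\Gamma_\circ$, and define:

- $\sigma$, $\tau$ and $E$ as the $h$-images of their counterparts in $N$;
- $\pi(\langle w,c\rangle)=h(w)$;
- $\langle v,c\rangle\triangleright h(w)=\langle w,c\rangle$ for positions $w$ with $E(h(v),h(w))$, and undefined otherwise;
- $\mathrm{Com}$ as the set of pairs $(\langle v,c\rangle,\langle w,d\rangle)$ with $\mathrm{Com}(c,d)$ in $N$;
- $g(h(c))=h(g(c))$ for $c$ over $\tau$, and undefined elsewhere.

These operations are well defined. For $\pi$, the value $\omega(w)$ determines $h(w)$. For $\triangleright$, the edge gives $D(w)\subseteq D(v)$, so the second component is just restricted. For $g$, openness gives $\tau\notin D(\sigma)$. Hence $\kappa(g(c))=\kappa_0(g(c))$, which is recorded in $\kappa(c)(\tau)$.

The map $h$ preserves these symbols, by (4) in the case of $\triangleright$. The positions of $M$ are the images of the positions of $N$. Clauses (G1), (G2) and (G4) follow from the definitions and (4).

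In (G3), only the last clause needs an argument. Suppose that $\mathrm{Com}(c,d)$ holds and that $\langle v,c\rangle$ and $\langle w,d\rangle$ lie over the same position. Then $\omega(v)=\omega(w)$, and $c@k=d@k$ for all $k\in D(v)$. So the two elements are equal.

The property $\tau\in D(w)$ depends only on $h(w)$ and is inherited backwards along edges of $M$. It holds at $\tau$ and fails at $\sigma$. Thus $M$ has no path from $\sigma$ to $\tau$.

We shall use two further properties.

- **(P1)** Suppose that $h(c)=h(d)$. If $c$ and $d$ are both positions, or if $c$ lies over a marked position, then $\lambda(c)=\lambda(d)$. In particular, $h^{-1}(h(a))=\{a\}$ for $a\in Z$.
- **(P2)** The elements of $M$ over the image of a marked position $k$ are the images of the elements over $k$. Between such elements, $\mathrm{Com}$ is the image of $\mathrm{Com}$. Hence $\mathrm{Succ}$ in $M$ is the image of $\mathrm{Succ}$ in $N$.

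For (P1), positions record $\lambda$ in $\omega$. If $c$ lies over a marked $k$, then so does $d$, and $\lambda$ is recorded in the value of $\kappa$ at $k$. Property (P2) follows from (4) and the preservation of $\mathrm{Com}$ by transport.

*The machine relations.* Every configuration of $M$ is the image of one of $N$. By (P1), two configurations with the same image are either both bad or both not bad. Let the $Q_q$ hold in $M$ exactly of the images of the configurations that are not bad. Then $h$ is a homomorphism, and (G5) and (G9) hold.

Consider an instance of (G7) or (G8) whose premises hold in $M$. Its $E$-pair or $R$-pair is the image of such a pair in $N$. Complete that pair to preimages of the two configurations that form an instance of the same clause. The first is not bad, so neither is the second. Thus (G7) and (G8) hold.

For (G6), induction using (P1) and (P2) shows that $\mathrm{Succ}^i(\sigma,u)$ in $M$ implies $u\in h(Y_i)$, for $i\le e$. Each required fact is therefore the image of a fact of $N$. So $M$ is an open model of $\Gamma_e$.

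*Separation.* By (P1), $h$ is injective on $Z$. This handles $a_1\ne a_2$ and the cases $f=\mathrm{eq}$ and $f=g$. It also handles $f=Q_q$ when $(q;\bar a)$ is not a configuration. If it is one, then it is bad, and $Q_q(h(\bar a))$ fails. For $E$, $\triangleright$ and $\mathrm{Com}$, use (P1) together with the definition of $E$, clause (G2), and (P2), respectively. The case $f=\mathrm{fail}$ is trivial, and the remaining operations are total. ❑

### Proof of Theorem 2.

Let $O_n$ be the clause

$$w_0=\sigma\wedge w_n=\tau\wedge\bigwedge_{i<n}E(w_i,w_{i+1})\to\mathrm{fail}(w_0){\downarrow}.$$

Every $O_n$ belongs to $\mathrm{Horn}(\mathcal K_e)$.

*Part 1.* We show that the finite set $\Gamma_e\cup\{O_n\mid n\notin W_e\}$ axiomatizes $\mathcal K_e$. Improper algebras satisfy every clause, so let $N$ be a proper model of this set. Suppose that $N$ has a path $w_0,\dots,w_n$ from $\sigma$ to $\tau$. Then $n\in W_e$. Put

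$$c_0=\sigma,\qquad c_{i+1}=g\big((\cdots(c_i\triangleright w_1)\cdots)\triangleright w_n\big).$$

By (G2)–(G4), these elements exist and $\mathrm{Succ}(c_i,c_{i+1})$ holds.

Suppose that the machine, on input $n$, reaches state $q$ with head position $p$ and counter values $v_1,\dots,v_m$. Induction on the run, using (G6)–(G8), gives $Q_q(\sigma,w_p,c_{v_1},\dots,c_{v_m})$. An accepting run then contradicts (G9). So $N$ is open, and satisfies $\mathrm{Horn}(\mathcal K_e)$ by Lemma 2. Theorem 1(2) and Lemma 1(1) now give a basis of $\{\mathcal I_e\}$.

*Part 2.* Define a proper algebra $N$ on $\{0,\dots,n\}\times\mathbb N$ as follows:

- $\sigma=(0,0)$, $\tau=(n,0)$ and $\pi(i,v)=(i,0)$;
- $E$ consists of the pairs $((i,0),(i+1,0))$, and $(i,v)\triangleright(i+1,0)=(i+1,v)$;
- $\mathrm{Com}$ is equality of second coordinates, and $g(n,v)=(0,v+1)$.

Then $\mathrm{Succ}$ is the successor relation on $\{0\}\times\mathbb N$. Let $Q_q(z,(p,0),(0,v_1),\dots,(0,v_m))$ hold iff $z$ is a position and the machine reaches $(q,p,v_1,\dots,v_m)$. Since $n\notin W_e$, we have $N\models\Gamma_e$. But $N\not\models O_n$, so by (1) the lift $N^*$ violates a rule of $\mathrm{Th}(\mathcal K_e^*)$.

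Consider a rule of width at most $n-2$ in $\mathrm{Th}(\mathcal K_e^*)$ and a match in $N^*$. The match avoids some layer $\{i\}\times\mathbb N$ with $0<i<n$. Deleting this layer leaves a set $N'$ closed under all defined operations, because $x\triangleright w$ lies in the layer of $w$. So $N'$ is a model of $\Gamma_e$, and it is open.

By Lemma 2 and Theorem 1(1), the rule holds in $(N')^*$. This is an induced subinterpretation of $N^*$, so the match has witnesses in $N^*$. Since $\ell k\le n-2$, Lemma 1(2) applies.

If program $e$ halts on $n$, choose $B$ larger than all reachable counter values. Replace $\mathbb N$ by $\{0,\dots,B\}$ and put $g(n,B)=(0,B)$. The same argument then gives a finite interpretation. ❑

### Proof of Theorem 3.

*Upper bounds.* Truth in $\mathcal S$ is decidable and entailment is computably enumerable. Hence $\emptyset''$ decides the test in Algorithm 1. On an admissible input, $\mathcal H_k$ eventually contains $\mathcal T$ up to renaming. The algorithm therefore halts with a basis, which is equivalent to $\mathcal T$.

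For (1), test instead whether every finite model of $\mathcal H_k$ satisfies every rule true in $\mathcal S$. This is a $\Pi^0_1$ test. It eventually succeeds, and then $\mathcal H_k$ and $\mathcal T$ have the same finite models.

For (3), the existence of a basis is a $\Sigma^0_3$ property. Decide it with $\emptyset'''$. Run Algorithm 1 if it holds, and return the empty ontology otherwise.

*Lower bounds.* Suppose that $X$ computes a function $G$ of the relevant kind. Put $\beta(e)=\ell k+2$, where $k$ is the width of $G(\{\mathcal I_e\})$, or the width bound that $G$ returns. By Theorem 2(1), $\beta(e)$ is defined whenever $W_e$ is cofinite.

(1) Given $i$, compute a program $e$ that rejects $n$ if the $i$th Turing machine halts on the empty input at exactly step $n$, and accepts $n$ otherwise. This program always halts, and $W_e$ omits at most one number. The ontology $G(\{\mathcal I_e\})$ holds in $\mathcal I_e$, and its finite models satisfy all rules true in $\mathcal I_e$. By the finite case of Theorem 2(2), an omitted number is below $\beta(e)$. Running machine $i$ for $\beta(e)$ steps therefore decides whether it halts.

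(2) By Theorem 2, whenever $W_e$ is cofinite, every number it omits is below $\beta(e)$. The preceding argument shows that $X$ computes $\emptyset'$.

Given $i$, enumerate $W_i$ in stages, with finitely many elements entering at each stage. Let $C_i$ be the set of $n$ such that no element enters after stage $n$, and either $n=0$ or some element enters at stage $n$. Then $C_i$ is a singleton if $W_i$ is finite, and is empty otherwise. Its complement is computably enumerable uniformly in $i$, so we can compute $e$ with $W_e=\mathbb N\setminus C_i$.

This set is cofinite in both cases, so $\beta(e)$ is defined. Now $W_i$ is finite iff no element enters it after stage $\beta(e)$. The latter question is decided by $\emptyset'$, and hence by $X$. Thus $X$ computes $\emptyset''$.

(3) Here $\beta$ is total, and $X$ computes $\emptyset''$ by (2). The set $W_e$ is cofinite iff it contains every $n\ge\beta(e)$. Given $\beta(e)$, this is a $\Pi^0_2$ question. So $X$ decides cofiniteness and computes $\emptyset'''$. ❑

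### Proof of Corollaries 1 and 2.

Suppose that an algorithm as in Corollary 1 exists. On an admissible input, $\emptyset'$ can find a time after which no new ontology is output. The largest width seen by then bounds the width of some basis. By Theorem 3, $\emptyset'$ computes $\emptyset''$, a contradiction.

For Corollary 2, membership in $\Sigma^0_3$ was noted above. By Theorem 2, $\{\mathcal I_e\}$ has a basis iff $W_e$ is cofinite. ❑

### Proof of Theorem 4.

Let $\mathcal S=\{\mathcal I_1,\dots,\mathcal I_k\}$, with disjoint domains $\Delta_i$. We may assume that $|\Delta_i|\ge2$, since duplicating an individual does not change which rules hold. Using new predicates for a carrier set, a congruence and the graphs of operations, $\mathcal H$ states the following, with equations read modulo the congruence.

- The carrier is a Boolean algebra, possibly degenerate, with distinguished elements $e_1,\dots,e_k$ that partition $1$. Parts may be zero.
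- For each $d\in\bigcup_i\Delta_i$ there is a function $x\mapsto\|x=d\|$ from the whole domain to the carrier.
- The families $(\|x=d\|)_d$ are exactly those families $(b_d)_d$ for which $(b_d)_{d\in\Delta_i}$ partitions $e_i$ for every $i$.
- For $P\in\Sigma$, the atom $P(\bar x)$ holds iff $\bigwedge_j\|x_j=d_j\|=0$ for every $i$ and every tuple $\bar d$ over $\Delta_i$ outside $P^{\mathcal I_i}$.

For fixed $\Sigma$, these statements are expressed by rules computable in polynomial time.

Each $\mathcal I_i$ expands to a model of $\mathcal H$. Use two of its individuals as $0$ and $1$, put $e_i=1$, and let $\|x=d\|=1$ iff $x=d$. So every $\Sigma$-rule entailed by $\mathcal H$ is in $\mathrm{Th}(\mathcal S)$.

Conversely, take a rule in $\mathrm{Th}(\mathcal S)$ and a match in a model of $\mathcal H$. The $e_i$ and the values $\|x=d\|$ of the matched individuals generate a finite Boolean algebra. Each atom of this algebra lies below one $e_i$ and determines a match in $\mathcal I_i$. Choose witnesses there.

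For an existential variable $y$, let $b_d$ be the join of the atoms at which the chosen witness for $y$ is $d$. The third item provides an individual with this family. By the fourth item, these individuals satisfy the head. ❑
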